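\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\So}{\Sigma_{o}}
\newcommand{\Suo}{\Sigma_{uo}}
\newcommand{\Sc}{\Sigma_{c}}
\newcommand{\Suc}{\Sigma_{uc}}
\newcommand{\PSPACE}{\textsc{PSpace}\xspace}
\newcommand{\st}{\mathsf{s}}
\newcommand{\fin}{\mathsf{f}}
\newcommand{\idl}{\mathsf{i}}

\begin{document}

\title{Undecidability of Lossless Relabeling\\ in Multi-Agent Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A template supervisor for a multi-agent discrete-event system ignores the identities of the agents. We ask whether this restriction costs anything, and call a relabeling \emph{lossless} for a plant if every symmetric prefix-closed specification that some supervisor achieves exactly is also achieved by a template supervisor. Relabeling observation consistency (ROC), whose verification is \textsc{PSpace}-complete, says that certain bipartite graphs of the plant are complete. If the controllable events are exactly the observable ones, we show that losslessness says that the same graphs are connected. We prove that losslessness is undecidable: for deterministic plants over three events, where ROC is decidable in polynomial time, and for plants consisting of two isomorphic agents without shared events. For a fixed relabeling, the problem is undecidable if the relabeling merges two observable events, some event is unobservable, and some event is controllable; in all other cases it is in \textsc{PSpace}. Finally, for agents that share no events and whose controllable events are observable, we give a condition on the template that guarantees losslessness for every number of agents. The small factory satisfies it, although it violates ROC.
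\end{abstract}

\begin{IEEEkeywords}
Discrete-event systems, Multi-agent systems, Supervisory control, Partial observation, Relabeling, Undecidability
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A multi-agent discrete-event system consists of groups of agents, where the agents of a group are copies of one template. A \emph{relabeling} sends every event of an agent to the template event it instantiates. In the scalable approach of Liu \emph{et al.}~\cite{LCL19,LKL22}, the supervisor is designed over the template events and then lifted to the plant. It knows that a machine has finished a job, but not which one, and it enables an event either for all machines of a group or for none. We call every supervisor of this kind a \emph{template supervisor}.

The specifications of this framework are symmetric, that is, they do not refer to the identities of the agents either. Under complete observation, identities are not needed to achieve such a specification exactly. Under partial observation they may be, because the identity of the agent behind an observable event can reveal which unobservable events have occurred. \emph{Relabeling observation consistency} (ROC)~\cite{LKL22} excludes this effect. Masopust~\cite{Mas26} proved that verifying ROC is \PSPACE-complete and that ROC fails for very simple systems, including the small factory that illustrates the framework. He also pointed out that ROC enters the theory as a sufficient condition, so that its failure does not by itself show that the supervisor has lost anything.

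We therefore ask about the loss directly. \emph{Given a plant and a relabeling, can we decide whether template supervisors achieve all symmetric specifications that arbitrary supervisors achieve?} If they do, we call the relabeling \emph{lossless}. For one regular specification, the comparison reduces to the classical tests of controllability and observability~\cite{LW88}. Like ROC, losslessness is a property of the plant and the relabeling alone, and it covers all specifications at once. To our knowledge, its decidability has not been considered.

\subsubsection*{Contributions}
We first characterize losslessness. The realized pairs of~\cite{Mas26} are the edges of a family of bipartite graphs, and ROC says that these graphs are complete. If the controllable events are exactly the observable ones, then ROC holds if and only if template supervisors are maximally permissive for all symmetric specifications, whereas the relabeling is lossless if and only if the graphs are connected (Theorem~\ref{thm:graph}).

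Our main results answer the question in the negative. For every fixed relabeling that merges two observable events, over an alphabet with an unobservable event and a controllable event, losslessness is $\Pi^0_1$-complete for deterministic plants; for every other relabeling it is in \PSPACE (Theorem~\ref{thm:dichotomy}). This classification makes no assumption on which events are controllable. Three events thus suffice for undecidability. The problem remains $\Pi^0_1$-complete for the plants for which the framework was designed, namely for one group of $n$ isomorphic agents without shared events, for every fixed $n\ge2$ (Theorem~\ref{thm:agents}).

On the positive side, we give two sufficient conditions for plants whose controllable events are observable. One is a condition on the template that applies to any number of agents (Proposition~\ref{prop:uniform}); it holds for the two-machine counterexample of~\cite{Mas26} and for the small factory. The other is a sequence of relaxations of ROC, each decidable in polynomial space (Proposition~\ref{prop:chain}).

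\subsubsection*{Related conditions}
Liu \emph{et al.}~\cite{LKL22} combine ROC with a local condition, whose complexity is settled in~\cite{LOC}, and study when observability carries over between the plant and the template. In hierarchical control, the corresponding roles are played by observation consistency (OC)~\cite{BKMSS11} and its modified version (MOC)~\cite{KM23}. Miao \emph{et al.}~\cite{MOC} proved that both are undecidable, and that both are \PSPACE-complete if every cycle of the plant contains an observable high-level event. Their reductions use erased events to let the observation and the abstraction drift apart, which a relabeling cannot do. Our undecidability has a different source, and a version of it persists within their decidable class (Proposition~\ref{prop:proj}).

It is known that chains of indistinguishable histories under two observations can simulate computations. The idea appears in work on common knowledge~\cite{vdM98}, in the consensus games of Berwanger and van den Bogaard~\cite{BB15}, and in Yin's theorem on decentralized control with exclusive-or fusion~\cite{Yin26}; Lemma~\ref{lem:core} is a routine variant of it. In those problems, the reduction chooses both observations and the objective. Here there is a single supervisor, the specification is universally quantified, and in Theorem~\ref{thm:agents} the plant is a free interleaving of copies of one automaton.

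\section{Preliminaries}\label{sec:prelim}
We use the standard terminology of supervisory control~\cite{CL08} and complexity theory~\cite{AB09}. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets. Nontermination of a Turing machine on the empty tape is complete for it under many-one reductions.

The prefix closure of a language $K$ is denoted by $\overline K$. A \emph{plant} is a nonempty prefix-closed regular language $L\subseteq\Sigma^*$, given by a nondeterministic or deterministic finite automaton (NFA or DFA) $G=(Q,\Sigma,\delta,I)$ with all states final. The events are partitioned into observable and unobservable ones, $\So$ and $\Suo$, and into controllable and uncontrollable ones, $\Sc$ and $\Suc$. The \emph{observation} $P\colon\Sigma^*\to\So^*$ erases the unobservable events.

\begin{definition}
A \emph{relabeling} is a surjective map $R\colon\Sigma\to T$, extended to a morphism, such that events with the same image have the same observability status and the same controllability status. The tuple $(\Sigma,\So,\Sc,R)$ is a \emph{signature}.
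\end{definition}

The template alphabet $T$ inherits the subsets $T_o$, $T_{uo}$, $T_c$, and $T_{uc}$. Let $P_T\colon T^*\to T_o^*$ erase $T_{uo}$, and let $R_o$ be the restriction of $R$ to $\So^*$. We call $R(s)$ the \emph{image} of a string $s$, and
\[
  \theta(s)=P_T(R(s))=R_o(P(s))
\]
its \emph{template observation}.

\begin{definition}[\cite{LKL22}]
The relabeling $R$ is \emph{ROC} for $L$ if for all $s,s'\in L$ with $\theta(s)=\theta(s')$ there is $z\in L$ with $P(z)=P(s)$ and $R(z)=R(s')$.
\end{definition}

Verifying ROC is \PSPACE-complete, and it takes polynomial time for DFAs with one unobservable event. Moreover, $R$ is ROC for every plant if and only if $\Suo=\emptyset$ or $R$ is injective on $\So$~\cite[Thm.~11, Cor.~13, Prop.~5]{Mas26}. We use these results only for comparison.

A \emph{supervisor} is a map $S\colon\So^*\to2^\Sigma$ with $\Suc\subseteq S(x)$ for all $x$. It \emph{achieves} the closed-loop language
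\[
  L_S=\{s\in L : \sigma\in S(P(z))\text{ for every prefix }z\sigma\text{ of }s\}.
\]
It is a \emph{template supervisor} if $S(x)=R^{-1}(V(R_o(x)))$ for some map $V\colon T_o^*\to2^T$. A language $K\subseteq L$ is \emph{symmetric} if $K=L\cap R^{-1}(R(K))$; this is the $(\mathbf G,R)$-normality assumed in~\cite{LKL22}. A \emph{specification} is a nonempty prefix-closed symmetric sublanguage of $L$. The closed-loop language of a template supervisor is always symmetric.

\begin{definition}
The relabeling $R$ is \emph{lossless} for $L$ if every specification achieved by a supervisor is achieved by a template supervisor. It is \emph{permissive} for $L$ if for every specification $K$ and every supervisor $S$ with $L_S\subseteq K$ there is a template supervisor $S'$ with $L_S\subseteq L_{S'}\subseteq K$.
\end{definition}

Taking $K=L_S$ shows that a permissive relabeling is lossless. Both notions allow all template supervisors. Unlike~\cite{LKL22}, we do not fix a synthesis procedure, and we do not require the size of the supervisor to be independent of the number of agents.

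\begin{problem}[Losslessness verification]
Given a signature and an NFA $G$, decide whether $R$ is lossless for $L(G)$.
\end{problem}

For a nonempty prefix-closed regular \emph{template} $H\subseteq T^*$, the \emph{group of $n$ agents} is the plant $H^{[n]}$ over $\Sigma=T\times\{1,\dots,n\}$, with $R(\tau,i)=\tau$, obtained as the shuffle of $n$ copies of $H$. We write $\tau_i$ for $(\tau,i)$ in examples. A string of $H^{[n]}$ is thus a string over $T$ whose letters are distributed among the agents so that each agent receives a string of $H$, its \emph{local string}. Likewise, an observation of $H^{[n]}$ is a string over $T_o$ distributed so that each agent receives a \emph{local observation} in $P_T(H)$.

\section{Conflicts and Realization Graphs}\label{sec:graphs}
A \emph{conflict} of a supervisor $S$ is a pair $(s\sigma,s'\sigma')$ of strings of $L$, with $\sigma,\sigma'\in\Sigma$, such that $\theta(s)=\theta(s')$, $R(\sigma)=R(\sigma')$, and
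\[
  s\sigma\in L_S,\qquad s'\in L_S,\qquad s'\sigma'\notin L_S .
\]
The event $\sigma'$ is disabled, and hence both $\sigma$ and $\sigma'$ are controllable.

\begin{lemma}\label{lem:conflict}
The language $L_S$ is achieved by a template supervisor if and only if $S$ has no conflict. Hence $R$ is lossless for $L$ if and only if no supervisor with a symmetric closed-loop language has a conflict.
\end{lemma}
\begin{proof}
Conflicts depend only on $L_S$. A template supervisor has none, since it enables $\sigma$ after $s$ if and only if it enables $\sigma'$ after $s'$. Conversely, let $S'$ be the template supervisor given by
\[
  V(y)=T_{uc}\cup\{R(\sigma) : s\sigma\in L_S,\ \theta(s)=y\}.
\]
Then $L_S\subseteq L_{S'}$. If $s'\sigma'$ is a shortest string of $L_{S'}\setminus L_S$, then $s'\in L_S$ and $\sigma'$ is controllable, and the string $s\sigma$ that puts $R(\sigma')$ into $V(\theta(s'))$ completes a conflict.
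\end{proof}

For $y\in\theta(L)$, the \emph{realization graph} $B_y$ is the following bipartite graph. One side consists of the observations $x\in P(L)$ with $R_o(x)=y$, and the other of the template strings $t\in R(L)$ with $P_T(t)=y$. Every $s\in L$ with $\theta(s)=y$ contributes an edge between $P(s)$ and $R(s)$. The edges are the realized pairs of~\cite{Mas26}, and ROC says that every $B_y$ is complete bipartite~\cite[Lem.~4]{Mas26}. Two observations are \emph{linked} if they have a common neighbor. Since no vertex is isolated, $B_y$ is connected if and only if any two of its observations are joined by a chain of links.

\begin{theorem}\label{thm:graph}
Let $L$ be a plant.
\begin{enumerate}
\item If $\Sc\subseteq\So$, then $R$ is lossless for $L$ if and only if $B_y$ is connected for every $y\in\theta(L)$ that ends with a controllable event.
\item If $\Sc=\So$, then $R$ is permissive for $L$ if and only if every $B_y$ is complete, that is, if and only if $R$ is ROC for $L$.
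\end{enumerate}
\end{theorem}
\begin{proof}
In both parts only observable events can be disabled, so whether $s\in L$ belongs to $L_S$ depends only on $P(s)$.

1) If $L_S$ is symmetric, then membership in $L_S$ also depends only on $R(s)$. It is therefore the same for all strings whose edges lie in one component. The two strings of a conflict give edges of one graph $B_y$, where $y$ ends with a controllable event, and hence this graph is disconnected.

Conversely, let $y$ end with a controllable event, and let $C$ be a component of $B_y$ other than the whole graph. Let $S$ disable $\sigma$ after $x$ exactly if $x\sigma$ is an observation in $C$. Then $L\setminus L_S$ consists of the strings having a prefix whose observation lies in $C$ or, equivalently, whose image lies in $C$. Hence $L_S$ is symmetric. Choose strings $s\sigma,s'\sigma'\in L$ that end with observable events and whose edges lie in $B_y\setminus C$ and in $C$, respectively. Their proper prefixes have template observations shorter than $y$, so they form a conflict. Lemma~\ref{lem:conflict} gives the claim.

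2) Assume ROC, and let $L_S\subseteq K$ for a specification $K$. The template supervisor $S'$ with $V(y)=T_{uo}\cup\{\tau\in T_o : y\tau\in\theta(L_S)\}$ achieves $L\cap\theta^{-1}(\theta(L_S))\supseteq L_S$. For $s'\in L_{S'}$, choose $s\in L_S$ with $\theta(s)=\theta(s')$, and then $z\in L$ with $P(z)=P(s)$ and $R(z)=R(s')$. We have $z\in L_S\subseteq K$, and hence $s'\in K$ by symmetry.

Assume that $R$ is permissive, and let $x$ and $t$ be an observation and a template string of $B_y$. Some supervisor $S$ achieves the set of all $s\in L$ for which $P(s)$ is a prefix of $x$. Put $K=L\cap R^{-1}(R(L_S))$, and let $S'$ be a template supervisor with $L_S\subseteq L_{S'}\subseteq K$. Membership in $L_{S'}$ depends only on the template observation, and $L_{S'}$ contains a string with observation $x$. Hence it contains the strings of $L$ with image $t$, and so $t=R(z)$ for some $z\in L_S$. Now $P(z)$ is a prefix of $x$ of length $|y|=|x|$, and therefore $x$ and $t$ are adjacent.
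\end{proof}

The graph $B_\varepsilon$ has a single observation. For $\Sc=\So$, losslessness therefore says that all realization graphs are connected.

\begin{example}
A machine accepts a job of type $a$ or $b$ and delivers a product $c$ or $d$. Two of the four combinations need an unobservable retooling $u$, so that $H=\overline{\{ac,\,aud,\,buc,\,bd\}}$. Let the observable events be controllable, and consider $H^{[2]}$ and $y=abcd$. For $\{i,j\}=\{1,2\}$, the only neighbor of $a_ib_jc_id_j$ is $abcd$, whereas every neighbor of $a_ib_jc_jd_i$ contains $u$. Hence $B_y$ is disconnected, and $R$ is not lossless. The specification that forbids the strings with template observation $y$ containing a retooling can be achieved only by noticing which machine has delivered $c$.
\hfill$\diamond$
\end{example}

\section{Losslessness Verification is Undecidable}\label{sec:undec}

\subsection{The Upper Bound}
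For $y\in T_o^*$, a supervisor $S$ is \emph{$y$-bounded} if $S(x)=\Suc$ whenever $R_o(x)$ is not a prefix of $y$.

\begin{lemma}\label{lem:upper}
The relabeling $R$ is not lossless for $L$ if and only if, for some $y$, there is a $y$-bounded supervisor with a symmetric closed-loop language and a conflict $(s\sigma,s'\sigma')$ such that $\theta(s)=y$. Consequently, losslessness verification is in $\Pi^0_1$.
\end{lemma}
\begin{proof}
The condition is sufficient by Lemma~\ref{lem:conflict}. For necessity, let $L_S$ be symmetric, let $(s\sigma,s'\sigma')$ be a conflict, and put $y=\theta(s)$. Let $U$ be the template supervisor that enables all events if $R_o(x)$ is a prefix of $y$, and only $\Suc$ otherwise. The supervisor $x\mapsto S(x)\cap U(x)$ is $y$-bounded, achieves the symmetric language $L_S\cap L_U$, and has the same conflict.

For each $y$ there are finitely many $y$-bounded supervisors $S$, and their closed-loop languages are effectively regular. Symmetry is an equality of regular languages. A conflict exists if and only if, for some $\sigma,\sigma'$ with the same image, the regular languages $\theta(\{s : s\sigma\in L_S\})$ and $\theta(\{s'\in L_S : s'\sigma'\in L\setminus L_S\})$ intersect. The negative instances can therefore be enumerated.
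\end{proof}

In particular, restricting the definition of losslessness to regular specifications does not change it.

\subsection{Hardness}
Let $\Delta=\{0,1\}\times\{0,1\}$. We identify a string of $\Delta^m$ with a pair of binary words of length $m$. A language $E\subseteq\Delta^+$ defines, for every $m\ge1$, an undirected graph $E_m$ on $\{0,1\}^m$ whose edges are the pairs in $E\cap\Delta^m$. We call $E$ \emph{reflexive} if it contains $(w,w)$ for every nonempty $w$.

\begin{lemma}\label{lem:core}
Given a reflexive regular language $E\subseteq\Delta^+$, it is $\Pi^0_1$-hard to decide whether $E_m$ is connected for all $m\ge1$.
\end{lemma}
\begin{proof}
Let $M$ be a deterministic Turing machine with a one-way infinite tape that never moves off its left end. A \emph{record} of width $k$ is a pair $(C,i)$, where $C$ is a configuration confined to the first $k$ cells and $1\le i\le k$ is a clock. We write it as $k$ symbols. The $j$-th symbol gives the content of cell $j$, the state if the head is there, and whether $j=i$. We encode the symbols by distinct binary blocks of a common length $d$, other than $0^d$ and $1^d$.

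Every word of $\{0,1\}^m$ other than $0^m$ and $1^m$ gets a parent. If the word is not a record, or is a record with a halting configuration, its parent is $0^m$. The parent of any other record $(C,i)$ of width $k$ is $(C',i+1)$ if $i<k$ and the successor $C'$ of $C$ is confined to $k$ cells, and $1^m$ otherwise. Since the clock increases, we obtain a forest of two trees, rooted at $0^m$ and $1^m$.

Let $E$ consist of the pairs $(w,w)$, the pairs of a word and its parent, and one further pair for each $m$. This pair is $(1^m,0^m)$ if $d$ does not divide $m$. It is $(\iota_k,0^m)$ if $m=dk$, where $\iota_k$ is the record of width $k$ with the initial configuration on the empty tape and clock $1$. The language $E$ is effectively regular, because the format of a record and one step of $M$ can be checked by a finite automaton reading both words in parallel.

The graph $E_m$ is disconnected if and only if $m=dk$ and $\iota_k$ lies in the tree of $0^m$. This never happens if $M$ does not halt, and it happens for every $k>h$ if $M$ halts after $h$ steps.
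\end{proof}

In the first reduction, observations encode the vertices of $E_m$, and the numbers of unobservable events between the observable ones encode its edges.

\begin{lemma}\label{lem:hard}
Fix a signature such that $R$ is not injective on $\So$, $\Suo\ne\emptyset$, and $\Sc\ne\emptyset$. Then losslessness verification is $\Pi^0_1$-hard for DFAs over this signature.
\end{lemma}
\begin{proof}
Choose observable events $a\ne b$ with $R(a)=R(b)$, an unobservable event $u$, and a controllable event $c\ne a$. The last choice is possible because $b$ is controllable if $a$ is. We allow $c=b$ and $c=u$. Put $\kappa(0)=a$ and $\kappa(1)=b$. For $k\in\mathbb N^m$ and $v\in\{0,1\}^m$, define a string of $m$ \emph{blocks},
\[
  z(k,v)=a\,u^{k_1}\kappa(v_1)\ \cdots\ a\,u^{k_m}\kappa(v_m).
\]
Its image depends only on $k$, and its observation, denoted by $x(v)$, only on $v$. Let $L_0$ be the prefix closure of the set of all $z(k,v)$ with $m\ge1$, $k_1,\dots,k_{m-1}\le4$, and $k_m\le8$.

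Let $E$ be as in Lemma~\ref{lem:core}. For $e=(w,w')\in E\cap\Delta^m$, put $k(e)_i=1+2w_i+w'_i$ for $i<m$ and $k(e)_m=5+2w_m+w'_m$. Define
\begin{align*}
  Z&=\{z(k(e),v) : e=(w,w')\in E,\ v\in\{w,w'\}\},\\
  L&=L_0\cup Zc\cup(aa)^+c .
\end{align*}
Since $Z\cup(aa)^+\subseteq L_0$, every proper prefix of a string of $L$ lies in $L_0$. Thus $L$ is prefix-closed, and a DFA for it is computable from $E$. We need three properties.
\begin{enumerate}
\item[(A)] If $s,s'\in L_0$ and $\theta(s)=\theta(s')$, then overwriting the observable events of $s'$ by those of $s$ gives a string of $L_0$. Indeed, membership of a string over $\{a,b,u\}$ in $L_0$ is a condition on its image together with the condition that its odd-numbered observable events are $a$.
\item[(B)] A string of $L_0$ with an even number of observable events consists of complete blocks, and within $L_0$ it can be continued by no event other than $a$.
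\item[(C)] For $e=(w,w')\in E$, the only strings of $L$ with the same image as $z(k(e),w)c$ are this string and $z(k(e),w')c$. Indeed, no string of $L_0$ continues after a block with five or more $u$'s, no string of $(aa)^+c$ has such a block, and $k(e)$ determines $e$.
\end{enumerate}

Assume that $E_m$ is disconnected, and let $C$ be a component that does not contain $0^m$. Let $S$ disable $c$ after $x(v)$ for $v\in C$, and nothing else. By (B), $S$ removes from $L$ exactly the strings $z(k(e),v)c\in Zc$ with $v\in C$. By (C), $L_S$ is symmetric. For $v\in C$ and $e=(v,v)$, the pair $((aa)^mc,\ z(k(e),v)c)$ is a conflict. Hence $R$ is not lossless.

Assume now that all $E_m$ are connected, and let $L_S$ be symmetric. We first show that no conflict $(s\sigma,s'\sigma')$ has both strings in $L_0$. Otherwise, (A) gives a string $z\sigma\in L_0$ with $P(z)=P(s)$ and $R(z)=R(s')$; here we use that $u$ is the only unobservable event of $L_0$. Then $z\in L_S$ by symmetry, $z\sigma\in L_S$ because $\sigma\in S(P(s))$, and $s'\sigma'\in L_S$ by symmetry, a contradiction.

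In a conflict $(s\sigma,s'\sigma')$, one of the two strings therefore lies in $Zc\cup(aa)^+c$. Consequently, $R(\sigma)=R(\sigma')=R(c)$, and both $s$ and $s'$ consist of $m$ complete blocks for some $m\ge1$. Put $z_0=(aa)^m=x(0^m)$. We obtain a contradiction by showing that each of the two strings, say $z\rho$ with $z=z(k,v)\in L_S$ and $\rho\in\Sigma$, satisfies
\begin{equation}\label{eq:claim}
  z\rho\in L_S\iff c\in S(z_0).
\end{equation}
By symmetry, $z(k,v')\in L_S$ for all $v'\in\{0,1\}^m$. It follows that $L_S$ contains every string $z(k',v')\in L_0$ of $m$ blocks such that $k'_i=0$ whenever $k_i=0$, because each event of that string also occurs in $z(k,v')$ after the same observation. In particular, $z_0\in L_S$. There are three cases.

If $z\rho=z_0c$, then~\eqref{eq:claim} is immediate.

If $z\rho\in L_0$, then $\rho=a$ by (B), and so $R(a)=R(c)$. As $z_0a\in L_0$ and there is no conflict within $L_0$, we have $za\in L_S$ if and only if $z_0a\in L_S$. By symmetry, the latter is equivalent to $z_0c\in L_S$.

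If $z\rho\in Zc$, then all $k_i$ are positive, and hence all strings of $Z$ with $m$ blocks lie in $L_S$. For an edge $e=(w,w')\in E\cap\Delta^m$, the strings $z(k(e),w)c$ and $z(k(e),w')c$ have the same image, so $c\in S(x(w))$ if and only if $c\in S(x(w'))$. Since $E_m$ is connected, $c\in S(x(v))$ if and only if $c\in S(x(0^m))$.

This proves~\eqref{eq:claim}, and $R$ is lossless by Lemma~\ref{lem:conflict}.
\end{proof}

\subsection{The Decidable Signatures}

\begin{proposition}\label{prop:dec}
If $\Sc=\emptyset$ or $\Suo=\emptyset$, then $R$ is lossless for every plant. For signatures in which $R$ is injective on $\So$, losslessness verification is in \PSPACE.
\end{proposition}
\begin{proof}
If $\Sc=\emptyset$, there are no conflicts. If $\Suo=\emptyset$, the two strings of a conflict have the same image, so the closed-loop language is not symmetric.

Let $R$ be injective on $\So$. Strings with the same template observation then have the same observation. By Lemma~\ref{lem:upper}, we have to look for an observation $x$ and a supervisor $S$, equal to $\Suc$ outside the prefixes of $x$, such that $L_S$ is symmetric and $S$ has a conflict $(s\sigma,s'\sigma')$ with $P(s)=x$.

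For a prefix $x'$ of $x$, let $D(x')\subseteq Q\times Q$ consist of the pairs of states reached by strings $z,z'\in L_S$ with $R(z)=R(z')$ and $P(z)=x'$. A set $\Gamma\subseteq\Sigma$ \emph{splits} $(q,q')$ if $q$ has a transition under some $\sigma\in\Gamma$ and $q'$ has a transition under some $\sigma'\notin\Gamma$ with $R(\sigma)=R(\sigma')$. The set $\Suc$ splits no pair. By considering a shortest violation of symmetry, we see that $L_S$ is symmetric if and only if, for every prefix $x'$ of $x$, the set $S(x')$ splits no pair of $D(x')$. The required conflict exists if and only if $S(x)$ splits some $(q,q')$ with $(q,q),(q',q')\in D(x)$.

The set $D(\varepsilon)$ is the closure of $I\times I$ under pairs of unobservable transitions whose events have the same image and belong to $S(\varepsilon)$. For an observable $\sigma\in S(x')$, the set $D(x'\sigma)$ is the analogous closure, with respect to $S(x'\sigma)$, of the $\sigma$-successors of $D(x')$; for $\sigma\notin S(x')$ it is empty. A nondeterministic algorithm can thus guess the events of $x$ and the sets $S(x')$ one at a time, storing only the current $S(x')$ and $D(x')$. Savitch's theorem~\cite{AB09} completes the proof.
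\end{proof}

\begin{theorem}\label{thm:dichotomy}
Fix a signature. If $R$ is not injective on $\So$, $\Suo\ne\emptyset$, and $\Sc\ne\emptyset$, then losslessness verification is $\Pi^0_1$-complete, for NFAs as well as for DFAs. Otherwise, it is in \PSPACE.
\end{theorem}
\begin{proof}
Combine Lemmata~\ref{lem:upper} and~\ref{lem:hard} with Proposition~\ref{prop:dec}.
\end{proof}

Thus, as soon as some event is controllable, losslessness is decidable for exactly those signatures for which ROC holds for every plant. The smallest undecidable signatures have two observable events and one unobservable event. Table~\ref{tab:landscape} compares the two properties.

\begin{table}
\caption{ROC and losslessness for a fixed signature.}
\label{tab:landscape}
\centering
\begin{tabular}{lll}
\toprule
Signature & ROC~\cite{Mas26} & Losslessness\\
\midrule
$\Suo=\emptyset$ & always holds & always holds\\
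$\Sc=\emptyset$ & in \PSPACE & always holds\\
$R$ injective on $\So$ & always holds & in \PSPACE\\
all others & in \PSPACE & $\Pi^0_1$-complete\\
\bottomrule
\end{tabular}
\end{table}

\section{Two Isomorphic Agents Suffice}\label{sec:agents}
The plant of Lemma~\ref{lem:hard} prescribes the order of all its events. Agents without shared events cannot do so, and a reduction has to keep the realization graphs connected for all of their interleavings. We construct one template that does this for every number of agents.

\subsection{The Template}
The observable template events are the \emph{bits} $0$ and $1$, the brackets $[$ and $]$, and the events $\st$ (start), $\fin$ (finish), and $\idl$ (idle). The unobservable events are the four \emph{pairs} of $\Delta$ and
\[
  \ell_0,\ \ell_1,\ r,\quad \mu_1,\ \mu_2,\quad 0^{(1)},\ 1^{(1)},\ 0^{(2)},\ 1^{(2)} .
\]
For $E$ as in Lemma~\ref{lem:core}, let $H_E$ be the prefix closure of the set of the following strings, where $k\ge0$ and the bits $\beta,\beta'$ may vary with the index $i$.
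\begin{enumerate}
\item[(a)] The string $\idl$.
\item[(b)] The strings of $(0\cup1\cup\ell_00^*r\cup\ell_11^*r)^*$.
\item[(c)] The strings of $\st\,([0]\cup[1])^*$.
\item[(d)] The \emph{target} strings $\st\,C_1\cdots C_k\,\fin$, where each $C_i$ has the form $[\,(\beta,\beta')\,\beta'\,]$.
\item[(e)] The \emph{source} strings $\st\,C_1\cdots C_k\,\fin$, where each $C_i$ is either \emph{active}, of the form $[\,(\beta,\beta')\,\beta\,]$, or \emph{skipped}, of the form $\ell_\beta\,[\,(\beta,\beta)\,\beta\,]\,r$, and where the pairs of the active factors form a string of $E$.
\item[(f)] For $j\in\{1,2\}$, the strings of \emph{mode $j$}. They arise from $\mu_j\,\st\,C_1\cdots C_k\,\fin$, where each $C_i$ has the form $[\,\beta^{(j)}\beta\,]$, by inserting any number of letters $0^{(3-j)}$ and $1^{(3-j)}$ anywhere after $\mu_j$.
\end{enumerate}
A DFA for $H_E$ is computable from $E$, and
\[
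  P_T(H_E)=\{\idl\}\cup\{0,1\}^*\cup\overline{\st\,([0]\cup[1])^*\,\fin}.
\]
In an observation of the group, an agent is \emph{idle} if it receives $\idl$, a \emph{reader} if it receives $\st$, and a \emph{collector} otherwise.

A reader picks one bit between each opening bracket and the next closing bracket, and the collectors take the remaining bits. The picked bits form a vertex of the graph $E_m$, and a source string and a target string together realize an edge. An interleaving may leave the reader no choice between two brackets, and such a position has to be skipped. The letters $\ell_\beta$ and $r$ of a skipped factor do not occur in target strings. They must then be taken by a collector, which thereby certifies that it has not received the opposite bit. The two modes handle the case of several readers.

\subsection{Correctness}

\begin{lemma}\label{lem:complete}
If all graphs $E_m$ are connected, then all realization graphs of $H_E^{[n]}$ are connected, for every $n\ge1$.
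\end{lemma}
\begin{proof}
Let $y$ be a template observation of $H_E^{[n]}$. We distinguish three cases.

Assume that $y$ does not contain $\fin$. By (a)--(c), every local observation without $\fin$ is itself a string of $H_E$. Hence the template string $y$ is adjacent to all observations of $B_y$.

Assume that $y$ contains $p\ge2$ letters $\st$. Let $t=\mu_1^{p-1}\mu_2\,y'$, where $y'$ arises from $y$ by replacing every bit $\beta$ by $\beta^{(1)}\beta^{(2)}\beta$. Let $x$ be an observation of $B_y$; it has $p$ readers. Give $\mu_2$ to one reader $A_2$ and $\mu_1$ to each of the others, and let $A_1$ be one of the latter. In a factor $\beta^{(1)}\beta^{(2)}\beta$, give $\beta^{(j)}$ to the agent that receives $\beta$ if this agent is a reader with $\mu_j$, and to $A_{3-j}$ otherwise. Every reader with $\mu_j$ then receives a prefix of a string of mode $j$, and the other agents receive no unobservable event. Hence $t$ is adjacent to all observations of $B_y$.

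In the remaining case, $y$ contains $\fin$ and exactly one $\st$. Every observation of $B_y$ has a single reader, which receives all brackets. A \emph{cell} is a factor of $y$ from an opening bracket to the next closing bracket. The reader receives exactly one bit of every cell and no other bit. A cell is \emph{free} if it contains both $0$ and $1$. Let $m$ be the number of free cells. The \emph{value} of an observation is the word in $\{0,1\}^m$ formed by the bits that the reader receives in the free cells.

If two observations have the same value, then their readers have the same local observation $\st[w_1]\cdots[w_k]\fin$. Insert $(w_i,w_i)$ into $y$ immediately after the $i$-th opening bracket. Giving the inserted letters to the reader shows, by (d), that the result is adjacent to both observations. Thus observations with the same value are linked, which settles the case $m=0$.

Let $m\ge1$. Some bit does not go to the reader, so there is a collector. For every $v\in\{0,1\}^m$, redistributing the bits gives an observation $x_v$ of value $v$ in which one collector receives all bits that the reader does not. Let $(v,v')\in E\cap\Delta^m$, and construct $t$ from $y$ as follows. In the $i$-th free cell, insert $(v_i,v'_i)$ immediately after the opening bracket. In a cell all of whose bits equal $\beta$, insert $(\beta,\beta)$ immediately after the opening bracket, and put $\ell_\beta$ immediately before the cell and $r$ immediately after it.

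For $x_v$, give all inserted letters to the reader; it receives a source string. For $x_{v'}$, give the pairs to the reader, and the letters $\ell_0,\ell_1,r$ to the chosen collector. The reader receives a target string. The collector receives a string of (b), because all bits between $\ell_\beta$ and the next $r$ equal $\beta$. Hence $t$ links $x_v$ and $x_{v'}$. Since $E_m$ is connected, so is $B_y$.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $n\ge2$, $m\ge1$, and $y=\idl^{\,n-2}\,\st\,([01])^m\,\fin$. If $E_m$ is disconnected, then so is the realization graph $B_y$ of $H_E^{[n]}$.
\end{lemma}
\begin{proof}
Every observation of $B_y$ has $n-2$ idle agents, one reader, and one collector, which receives in each cell the bit that the reader does not. All cells are free, and every word of $\{0,1\}^m$ is the value of an observation. It suffices to show that if observations $x$ and $x'$ with values $v\ne v'$ have a common neighbor $t$, then $v$ and $v'$ are adjacent in $E_m$.

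Let $z$ and $z'$ be strings of $H_E^{[n]}$ with image $t$ and observations $x$ and $x'$. In both, the idle agents receive no unobservable event, the collector receives a prefix of a string of (b), and the reader receives a string of (d), (e), or (f). If $t$ contained $\mu_j$, both readers would be in mode $j$, and the letters of $t$ with superscript $j$ would spell both $v$ and $v'$. Hence both readers receive source or target strings. They receive all pairs of $t$, which form some $(w,w')\in\Delta^m$. The value is $w$ for a source string and $w'$ for a target string. As $v\ne v'$, we may assume that the reader receives a source string in $z$ and a target string in $z'$, and then $(w,w')=(v,v')$.

It remains to show that the source string has no skipped factor. In $z'$, all letters $\ell_0,\ell_1,r$ go to the collector. Call the number of letters $\ell_0,\ell_1$ in a string minus the number of letters $r$ its \emph{excess}. By (b), every prefix of $t$ has excess $0$ or $1$.

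Suppose that the $i$-th factor is skipped, so that $v_i=v'_i=\beta$. Let $\ell_\beta\,g\,r$ be the factor of $t$ delimited by the first and the last letter of this skipped factor. The string $g$ contains both bits of the $i$-th cell. In $z$, from this $\ell_\beta$ until just before this $r$, the local string of the reader has excess $1$ and that of the collector has nonnegative excess. Their sum is at most $1$, so the excess of the collector stays $0$. Hence $g$ contains none of the letters $\ell_0,\ell_1,r$. In $z'$, the collector therefore receives $\ell_\beta$ and then, before the next $r$, the bit $1-v'_i=1-\beta$. This contradicts (b). All factors are thus active, and $(v,v')\in E$.
\end{proof}

\begin{theorem}\label{thm:agents}
Fix the template alphabet above and any set $T_c$ with $\fin\in T_c\subseteq T_o$. For every fixed $n\ge2$, it is $\Pi^0_1$-complete to decide, given a DFA for a template $H$, whether $R$ is lossless for $H^{[n]}$. It is also $\Pi^0_1$-complete to decide whether $R$ is lossless for $H^{[n]}$ for all $n$.
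\end{theorem}
\begin{proof}
Both problems are in $\Pi^0_1$ by Lemma~\ref{lem:upper}, since the enumeration can also range over $n$. If all $E_m$ are connected, then $R$ is lossless for every $H_E^{[n]}$ by Lemma~\ref{lem:complete} and Theorem~\ref{thm:graph}(1). Otherwise, for every $n\ge2$, Lemma~\ref{lem:sound} gives a disconnected graph $B_y$ with $y$ ending in the controllable event $\fin$, and $R$ is not lossless by the same theorem. Hardness follows from Lemma~\ref{lem:core}.
\end{proof}

For a single agent, $R$ is injective and every supervisor is a template supervisor. The bound $n\ge2$ is therefore tight.

\section{Sufficient Conditions}\label{sec:suff}
In this section, all controllable events are observable. The first condition says that each observable event of an agent has an explanation that does not depend on the history of the agent.

\begin{proposition}\label{prop:uniform}
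Let $T_c\subseteq T_o$, and let $H$ be a template. Assume that there are a string $v\in T_{uo}^*$ and a morphism $\varphi\colon T_o^*\to T^*$ with $P_T(\varphi(\tau))=\tau$ for all $\tau\in T_o$ such that $v\,\varphi(P_T(H))\subseteq H$. Then $R$ is lossless for $H^{[n]}$ for every $n$. The same holds for the shuffle of several such groups with pairwise disjoint template alphabets.
\end{proposition}
\begin{proof}
The template string $v^n\varphi(y)$ is adjacent to every observation of $B_y$: give one copy of $v$ to each agent, and each factor $\varphi(\tau)$ to the agent that receives $\tau$. For several groups, concatenate their initial strings and take the union of their morphisms. Theorem~\ref{thm:graph}(1) applies.
\end{proof}

\begin{example}
The template $\overline{\{uaa\}}$, with $u$ unobservable, violates ROC for two agents~\cite[Ex.~21]{Mas26}. It satisfies the hypothesis of Proposition~\ref{prop:uniform} with $v=u$ and $\varphi(a)=a$. If $a$ is the only controllable event, the relabeling for two agents is thus lossless but not permissive.

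The small factory also violates ROC~\cite{Mas26}. Each of its machines repeatedly performs $\mathit{start}$ followed either by $\mathit{finish}$ or by $\mathit{breakdown}\cdot\mathit{repair}$, and only $\mathit{breakdown}$ is unobservable. Take $v=\varepsilon$ and $\varphi(\mathit{repair})=\mathit{breakdown}\cdot\mathit{repair}$, and let $\varphi$ fix the other observable events. If breakdowns are uncontrollable, the relabeling is lossless for any numbers of input and output machines.
\hfill$\diamond$
\end{example}

The second condition bounds the distances in the realization graphs. For $k\ge1$, a plant is \emph{$k$-linked} if any two observations of the same realization graph are joined by a chain of at most $k$ links. Plants satisfying ROC are $1$-linked, and so are those of Proposition~\ref{prop:uniform}.

\begin{proposition}\label{prop:chain}
If $\Sc\subseteq\So$ and $L$ is $k$-linked, then $R$ is lossless for $L$. For every fixed $k$, whether $L(G)$ is $k$-linked is decidable in polynomial space.
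\end{proposition}
\begin{proof}
The first claim follows from Theorem~\ref{thm:graph}(1). Two observations of one graph have the same length, so we read them as one string over $\So\times\So$. The linked pairs are accepted by an NFA with $|Q|^2$ states, which runs two copies of $G$ on events with equal images and treats the unobservable steps as $\varepsilon$-transitions. This relation is reflexive on $P(L)$, and its $k$-fold composition is accepted by an NFA with $|Q|^{2k}$ states. The pairs $(x,x')\in P(L)\times P(L)$ with $R_o(x)=R_o(x')$ are accepted by an NFA with $|Q|^2$ states. The plant is $k$-linked if and only if the latter language is included in the composition, and inclusion of NFAs is in \PSPACE~\cite{MS72}.
\end{proof}

No effective list of decidable sufficient conditions can cover all lossless instances, since by Theorem~\ref{thm:agents} these are not recursively enumerable. In particular, there is a group of two agents, with $T_c=T_o$, for which $R$ is lossless although the plant is not $k$-linked for any $k$.

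\section{The Hierarchical Counterpart}\label{sec:proj}
In hierarchical control, the relabeling is replaced by the projection $\pi$ onto a high-level alphabet $\Sigma_{hi}\subseteq\Sigma$. Realization graphs are defined as before, with $\pi$ in place of $R$ and with $y\in(\So\cap\Sigma_{hi})^*$. By~\cite[Prop.~1]{MOC}, MOC says that they are complete, and OC says that any two high-level strings of one graph have a common neighbor.

A prefix-closed language $K\subseteq L$ is \emph{normal} with respect to $L$ if $K=L\cap P^{-1}(P(K))$. We say that $\pi$ \emph{preserves normality} for $L$ if every nonempty prefix-closed $F\subseteq\pi(L)$ for which $L\cap\pi^{-1}(F)$ is normal with respect to $L$ is itself normal with respect to $\pi(L)$.

\begin{proposition}\label{prop:proj}
It is undecidable whether $\pi$ preserves normality, even for DFAs in which every cycle contains an observable high-level event.
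\end{proposition}
\begin{proof}
Let $E$ be as in Lemma~\ref{lem:core}, $\So=\{0,1,\#,c\}$, $\Sigma_{hi}=\Delta\cup\{\#,c\}$, and $\Sigma=\So\cup\Sigma_{hi}$. Let $L$ consist of $\overline{(\Delta\{0,1\}\#)^*}$ and of the strings
\[
  (w_1,w'_1)\,v_1\,\#\ \cdots\ (w_m,w'_m)\,v_m\,\#\,c
\]
with $(w,w')\in E$ and $v\in\{w,w'\}$. Every reachable cycle of a DFA for $L$ contains $\#$.

The language $L\cap\pi^{-1}(F)$ is normal if and only if $F$ contains all or none of the high-level strings of each component of a realization graph. The language $F$ is normal if and only if it contains all or none of the high-level strings of each whole graph. For $y=\#^m$, the observation $(0\#)^m$ is adjacent to all high-level strings of $B_y$, so $B_y$ is connected. For $y=\#^mc$, the graph $B_y$ is the incidence graph of the words of $\{0,1\}^m$ and the pairs of $E\cap\Delta^m$, which is connected if and only if $E_m$ is. If all $E_m$ are connected, normality is thus preserved. If $E_m$ is not, deleting the high-level strings of one component of $B_{\#^mc}$ from $\pi(L)$ gives a counterexample $F$; it is prefix-closed because the deleted strings have no extensions.
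\end{proof}

\section{Conclusion}\label{sec:concl}
No algorithm decides whether the identities of the agents are ever needed to achieve a symmetric specification exactly. This holds for deterministic plants over three events and for two isomorphic agents that do not interact. A relabeling keeps the observation and the template string synchronized, which makes ROC, and every fixed bound on the length of chains of links, decidable. Losslessness depends on chains of unbounded length, and synchronization does not prevent these from encoding computations.

If the controllable events are exactly the observable ones, ROC is the precise condition for template supervisors to be maximally permissive for all symmetric specifications. Its failure then always costs permissiveness for some specification, but it need not cost any specification that is exactly achievable. We leave open whether losslessness is decidable for groups whose template automaton uses every event on only one transition, as the machines of the small factory do.

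\end{document}
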